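# Measuring the Sparsity of Shapley Values with Sublinearly Many Queries via Random Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse estimators of Shapley values avoid a linear dependence on the number $n$ of players, but their guarantees presuppose a sparsity level $s$. We determine the cost of checking that level. For an arbitrary game with values in $[0,1]$, we show that the distance of the Shapley vector from the $s$-sparse vectors can be estimated within $\sqrt\epsilon$ from $O(s/(\epsilon\log s))$ non-adaptive evaluations, whenever $\epsilon\ge s^{-1/32}$. A lower bound for adaptive algorithms matches this up to a constant factor once $\epsilon$ is below a universal constant. The cost does not involve $n$, and for fixed $\epsilon$ it is $o(s)$. This gives a data-driven choice of $s$ that is cheaper than the estimation that follows it. For the effective number of players $\|\phi\|_2^4/\|\phi\|_4^4$, the optimal cost drops to $\widetilde\Theta(s^{2/3})$. Our algorithms merge players at random and then estimate statistics of Shapley values that individually lie below the Monte Carlo noise level.

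## 1 Introduction

Shapley values are a standard way to attribute a prediction to input features, or the quality of a model to training examples [Shapley, 1953, Lundberg and Lee, 2017, Ghorbani and Zou, 2019]. For a value function $v:2^{[n]}\to\mathbb R$, they are given by

$$
\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).\tag{1}
$$

Each evaluation of $v$ runs or retrains a model, and general-purpose estimators use at least of the order of $n$ evaluations.

Parada et al. [2026] showed that $\widetilde O(s^2)$ evaluations suffice when all but $s$ players are dummies. Their estimator takes $s$ as an input and assumes exact sparsity. They leave open both the data-driven selection of $s$ and the treatment of approximately sparse vectors. Behind both is a basic question: *how many evaluations does it take to learn how many players matter?*

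To our knowledge, the existing guarantees for arbitrary games answer this question only by estimating all of $\phi$. Sparse recovery does not answer it, because much of $\|\phi\|_2^2$ may be spread over coordinates that are individually undetectable. Moreover, merely naming the $s$ largest coordinates takes about $s\log(n/s)$ bits. We show that the players that matter can be counted with far fewer evaluations than there are such players.

**Our Contributions.** Let $\tau_s(\phi)$ be the Euclidean distance from $\phi$ to the $s$-sparse vectors. For games with values in $[0,1]$, and with no assumption of sparsity, monotonicity or additivity:

- We estimate the whole profile $s\mapsto\tau_s(\phi)$ from $O(m)$ non-adaptive evaluations, with error $O\big(\sqrt{s/(m\log m)}+m^{-1/64}\big)$ simultaneously for all $s$ (Theorem 5). A second-moment bound on the game suffices here.
- We deduce a procedure that finds an adequate sparsity level with $O(s/\log s)$ evaluations at any fixed accuracy, without being given any bound on $s$ (Corollary 6).
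- We estimate the effective number of players $\|\phi\|_2^4/\|\phi\|_4^4$, up to a cap $s$, with $\widetilde O(s^{2/3})$ evaluations when $\|\phi\|_2$ is bounded below (Theorem 7).
- We prove lower bounds of $\Omega(s/(\epsilon\log s))$ and $\Omega(s^{2/3})$ for these two estimation problems, valid for all adaptive algorithms (Theorems 9 and 10).

**Related Work. Shapley value estimation.** Estimators with $\widetilde O(n)$ evaluations are analyzed by Li and Yu [2024], Musco and Witter [2025], Chen et al. [2025] and Li et al. [2026]. Lin et al. [2022] use the Lasso to obtain $O(s\log n)$ evaluations at fixed accuracy for sparse monotone games. Like Parada et al. [2026], they assume sparsity and do not test it.

**Dimension-free testing.** The degree-one Fourier weight of a function can be estimated with a number of queries independent of $n$ [Matulef et al., 2010, Saunshi et al., 2023], and Karchmer et al. [2025] use this to verify data attributions. That weight is the analogue of $\|\phi\|_2^2$ at one inclusion probability, and it carries no information about sparsity. Testing whether a Boolean function itself depends on only $s$ variables takes $\Theta(s\log s)$ queries [Blais, 2009, Sağlam, 2018]; see De et al. [2019] for a tolerant version. Sparsity of the Shapley vector turns out to be strictly easier to test.

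**Sparsity in statistical models.** The closest results are those of Carpentier and Verzelen [2019, 2021], who test sparsity in Gaussian sequence and linear regression models. They gain a logarithmic factor through empirical characteristic functions, and we borrow this idea. Such gains also appear in Valiant and Valiant [2011] and Cai and Low [2011]. The regression results assume a linear response with independent Gaussian noise, and their rates depend on the ambient dimension. Lopes [2013] estimates a norm ratio from linear measurements. Chen et al. [2020] test noisy linear functions for sparsity through cumulants, which we also use in Section 4. In our problem the response is an arbitrary nonlinear function of the coalition.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. An unmarked norm is the Euclidean or the operator norm.

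**Measures of sparsity.** Let $\|u\|_{(s)}$ be the Euclidean norm of the $s$ entries of $u$ that are largest in magnitude, padding $u$ with zeros if needed. Then

$$\tau_s(u)^2=\|u\|^2-\|u\|_{(s)}^2 .$$

As the distance to a set, $\tau_s$ is $1$-Lipschitz. The *effective number of players* is $s_\star=\|\phi\|^4/\|\phi\|_4^4$. It equals the support size when the nonzero entries have equal magnitude. By Cauchy–Schwarz, any $s$ players carry at most a fraction $\sqrt{s/s_\star}$ of $\|\phi\|^2$.

**The correlation view of Shapley values.** Let $\mu_p$ be the law of a coalition containing each player independently with probability $p$. Draw $p$ from the arcsine density $1/(\pi\sqrt{p(1-p)})$, a continuous version of the size distribution of Li and Yu [2024], and then draw $S\sim\mu_p$. With $\Delta=v([n])-v(\varnothing)$, put

$$Y(p,S)=v(S)-v(\varnothing)-p\Delta,\qquad \chi_i=\frac{\mathbb 1\{i\in S\}-p}{\sqrt{p(1-p)}}.$$

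Owen's formula $\phi_i=\int_0^1\mathbb E_{\mu_p}[v(S\cup\{i\})-v(S\setminus\{i\})]\,dp$ [Owen, 1972] becomes

$$\phi=\pi\,\mathbb E[Y\chi].\tag{2}$$

**The scale of a game.** We measure errors in units of $\sigma(v)=(\mathbb EY^2)^{1/2}$. The $\chi_i$ are orthonormal, so $\|\phi\|\le\pi\sigma(v)$. If $v$ takes values in $[0,1]$, then $|Y|\le1$ and $\sigma(v)\le1$.

The scale is also controlled by the optimal Kernel SHAP regression loss $L_\star$ used by Parada et al. [2026]. Let $r(S)=v(S)-v(\varnothing)-\sum_{i\in S}\phi_i$. A beta integral gives $nL_\star=\int_0^1\mathbb E_{\mu_p}[r^2]/(p(1-p))\,dp\ge2\pi\mathbb Er^2$. Since $Y=r+\sqrt{p(1-p)}\langle\phi,\chi\rangle$, we obtain $\sigma(v)^2\le\|\phi\|^2+nL_\star$.

## 3 Sample-Efficient Estimation of the Sparsity Profile

The estimator has two parts. The first replaces the $n$ players by a number of buckets that depends only on the budget. The second estimates the profile of the bucket values at a resolution finer than their standard error.

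### 3.1 Random Merging

Draw a uniformly random map $h:[n]\to[B]$ once, and use it for all queries. It defines the centered hashing sketch

$$Hu=\sum_{i=1}^nu_i\big(e_{h(i)}-\mathbf 1/B\big)\in\mathbb R^B,$$

a variant of the sketch of Charikar et al. [2002]. Algorithm 1 spends one evaluation on a noisy observation of approximately $H\phi$. We write $[\,\cdot\,]_R$ for clipping to $[-R,R]$, and $\mathcal I=[p_0,1-p_0]$.

---

**Algorithm 1** Merged Draw

**Require:** oracle $v$, map $h$, cutoff $p_0$, clipping level $R$

**Ensure:** vector $X\in\mathbb R^B$

1. Draw $p$ from the arcsine law and independent Bernoulli$(p)$ bits $x_1,\dots,x_B$. Let $\bar x$ be their average and $a=(x-p\mathbf 1)/\sqrt{p(1-p)}$.
2. If $p\notin\mathcal I$ or $|\bar x-p|>\min\{p,1-p\}$, set $y=0$ and return $X=0$.
3. Put each player $i$ in $S$ independently with probability $p+\frac12(x_{h(i)}-\bar x)$.
4. Evaluate $v(S)$, set $y=2\pi[Y(p,S)]_R$, and return $X=ya$.

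---

The test in line 2 keeps the probabilities in line 3 inside $[0,1]$. Averaged over $h$, the coalition has law exactly $\mu_p$, so no smoothness of the game in the coalition size is needed. Define

$$\psi=\mathbb E[X\mid h],\qquad \bar\phi=\pi\,\mathbb E\big[\mathbb 1\{p\in\mathcal I\}[Y]_R\,\chi\big],$$

where $\bar\phi$ is the truncated version of (2).

**Proposition 1** (Merging is almost linear)**.** *If $B\ge2$ and $30(\log B)/B\le p_0\le1/2$, then for every game*

$$\mathbb E_h\|\psi-H\bar\phi\|^2\le CR^2(\log B)^2/B.$$

*Moreover, $\mathbb E[y^2\mid h]\le4\pi^2\sigma(v)^2+\Xi(h)$, where $\mathbb E_h\Xi^2\le CR^4/\sqrt B$.*

Thus interactions of all orders together have little effect on the bucket values, whatever the value of $n$. The sketch in turn preserves the profile.

**Lemma 2** (Hashing preserves the profile)**.** *Let $B=\lceil m^{3/2}\rceil$ and $\|u\|\le\pi$. With probability at least $1-Cm^{-1/32}$, we have $|\tau_s(Hu)-\tau_s(u)|\le Cm^{-1/64}$ for all $0\le s\le m\log m$.*

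Both proofs are in Appendix A.

### 3.2 Estimation Below the Noise Level

With $m$ draws, a typical bucket value is known only up to about $m^{-1/2}$. When $m=o(s)$, this exceeds the size of every entry of a flat $s$-sparse unit vector. The law of the error also depends on the unknown game, which rules out ordinary deconvolution. We use the Poisson product estimator [see Beskos et al., 2006], which is unbiased under any law.

**Lemma 3** (Unbiased exponentials)**.** *Let $X_1,X_2,\dots$ be independent copies of a bounded vector $X$ with mean $\psi$ and $\Sigma=\mathbb EXX^\top$. Let $m'\sim\mathrm{Poisson}(m)$ be independent of them, and set*

$$Z_b(t)=\prod_{j=1}^{m'}\Big(1+\frac{\mathrm it X_{jb}}m\Big).\tag{3}$$

*Then $\mathbb EZ_b(t)=e^{\mathrm it\psi_b}$ and $\mathbb E\big[Z_b(t)\overline{Z_{b'}(t)}\big]=e^{\mathrm it(\psi_b-\psi_{b'})}e^{t^2\Sigma_{bb'}/m}$.*

Both identities are instances of $\mathbb E\prod_{j\le m'}(1+W_j)=\exp(m\,\mathbb EW_1)$ for i.i.d. bounded $W_j$.

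At frequencies up to $T\asymp\sqrt{m\log m}$, the variance of (3) is a small power of $m$, which summing over buckets absorbs. We can therefore estimate, on $[-T,T]$, functions of the form

$$M_u(t)=\sum_bu_b^2\cos(tu_b).$$

To pass from $M_u$ to $\tau_s(u)$, write $\widehat f(t)=\int f(x)\cos(tx)\,dx$ and let

$$g(x)=\min\{1,x^{-2}\},\qquad J(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4 .$$

The Jackson kernel $J$ is a probability density with variance $12$, and $\widehat J$ vanishes outside $(-1,1)$. For a continuous function $M$ on $[-T,T]$, define

$$
\Phi_M(\lambda)=\frac1{2\pi}\int_{-T}^T\lambda\widehat g(\lambda t)\widehat J(t/T)M(t)\,dt,\qquad
\mathcal T_s(M)=\Big(\sup_{0<\lambda\le8}\Big[\frac{\Phi_M(\lambda)}{1+192/(\lambda T)^2}-s\lambda^2\Big]\Big)_+^{1/2}.\tag{4}
$$

**Lemma 4** (Low frequencies determine the profile)**.** *For $\|u\|\le5$, $T>0$, $s\ge1$ and every continuous $M$,*

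$$|\mathcal T_s(M)-\tau_s(u)|\le\frac{C\sqrt s}T+C\Big(\int_{-T}^T\frac{|M(t)-M_u(t)|}{1+|t|}\,dt\Big)^{1/2}.$$

The proof is in Appendix B. The first term charges the resolution $1/T$ to only $s$ coordinates, however many nonzero coordinates $u$ has.

### 3.3 Main Guarantee and Selection of the Sparsity Level

Algorithm 2 combines these steps. A pilot batch sets aside the few buckets with a large value or a large variance, and these are estimated directly.

---

**Algorithm 2** Sparsity Profile

**Require:** oracle $v$, bound $\sigma\ge\sigma(v)$, batch size $m$

**Ensure:** estimates $\widehat\tau_s$ for all $s\ge1$

1. Replace $v$ by $v/\sigma$. Set $B=\lceil m^{3/2}\rceil$, $R=1/p_0=m^{1/16}$ and $T=\sqrt{m\log m/344}$. Draw $h$ and $m'\sim\mathrm{Poisson}(m)$. Abort if $m'>2m$.
2. With Algorithm 1, draw batches $0,1,2$ of size $m$, with averages $\widehat\psi^{(0)},\widehat\psi^{(1)},\widehat\psi^{(2)}$. Form (3) from a further batch of size $m'$.
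3. Let $\mathcal L$ be the set of buckets $b$ with $|\widehat\psi^{(0)}_b|\le m^{-1/4}$ for which the average of $X_b^2$ over batch $0$ is at most $42$.
4. Set
$$\widehat M(t)=\sum_{b\notin\mathcal L}(\widehat\psi_b^{(0)})^2\cos(t\widehat\psi_b^{(0)})+\operatorname{Re}\sum_{b\in\mathcal L}\widehat\psi_b^{(1)}\widehat\psi_b^{(2)}Z_b(t).$$
5. Return $\widehat\tau_s=\sigma\,\mathcal T_s(\widehat M)$.

---

**Theorem 5.** *For every $n$, every game with $\sigma(v)\le\sigma$ and every $m\ge2$, Algorithm 2 makes at most $5m+2$ non-adaptive evaluations. With probability at least $1-Cm^{-1/32}$, simultaneously for all $s\ge1$,*

$$|\widehat\tau_s-\tau_s(\phi)|\le C\sigma\Big(\sqrt{\frac s{m\log m}}+m^{-1/64}\Big).$$

*In particular, for $s\ge2$ and $s^{-1/32}\le\epsilon\le1$, error $\sqrt\epsilon\,\sigma$ is achieved with probability $9/10$ using $O\big(s/(\epsilon\log s)\big)$ evaluations.*

The error bound is known in advance, so it can serve as a stopping rule. Let $s_\epsilon$ be the smallest $s\ge1$ with $\tau_s(\phi)^2\le\epsilon\sigma^2$.

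**Corollary 6** (Data-driven selection)**.** *Given $\epsilon\in(0,1)$ and $\sigma\ge\sigma(v)$, one can find, with probability at least $9/10$, an integer $\widehat s$ with $s_{4\epsilon}\le\widehat s\le s_\epsilon$ using*

$$O\Big(\frac{s_\epsilon}{\epsilon\log(2s_\epsilon)}+\epsilon^{-32}\Big)\quad\text{evaluations.}$$

Both results are proved in Appendix C.

Once $\widehat s$ is known, estimation is routine for games with values in $[0,1]$. Each coordinate of $\pi Y\chi$ has variance at most $\pi^2$. Coordinatewise median-of-means therefore has $\ell_\infty$ error $\sqrt{\epsilon/\widehat s}$ after $O(\widehat s\log(2n)/\epsilon)$ evaluations. Keeping the $\widehat s$ largest entries gives $\ell_2$ error at most $\tau_{\widehat s}(\phi)+3\sqrt\epsilon\le5\sqrt\epsilon$. The combined estimator is accurate on every such game, and sparsity affects only its cost.

## 4 A Polynomially Cheaper Algorithm for the Effective Number of Players

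The single number $s_\star$ is much cheaper to estimate than the profile. We use far fewer buckets than there are influential players. Each bucket value is then a sum of many Shapley values and is nearly Gaussian, and its fourth cumulant reveals $\|\phi\|_4^4$.

---

**Algorithm 3** Effective Number of Players

**Require:** oracle $v$ with values in $[0,1]$, batch size $m\ge400$, cap $s\ge2$

**Ensure:** estimate of $\min\{s_\star,s\}$

1. Set $B=m$, $p_0=30(\log m)/m$ and $R=1$. Draw $h$.
2. With Algorithm 1, draw four batches of size $m$, with averages $\widehat\psi^{(1)},\dots,\widehat\psi^{(4)}$.
3. Set $\widehat F_2=\langle\widehat\psi^{(1)},\widehat\psi^{(2)}\rangle$ and $\widehat F_4=\sum_b\prod_{j=1}^4\widehat\psi_b^{(j)}-3\widehat F_2^2/m$.
4. Return $1/\max\{\widehat F_4/\widehat F_2^2,\,1/s\}$, or $s$ if $\widehat F_2=0$.

---

**Theorem 7.** *Algorithm 3 makes at most $4m+2$ non-adaptive evaluations. With probability at least $9/10$,*

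$$\big|\widehat F_2-\|\phi\|^2\big|\le\frac{C\log m}{\sqrt m},\qquad \big|\widehat F_4-\|\phi\|_4^4\big|\le\frac{C\log m}{\sqrt m}\Big(\|\phi\|_4^3+\frac1m\Big).$$

*On this event, if $\|\phi\|\ge1/10$ and $m\ge C(s\log s)^{2/3}$, the output is within a factor $2$ of $\min\{s_\star,s\}$.*

The proof is in Appendix D. Any positive constant can replace $1/10$, at the price of changing $C$.

## 5 Lower Bounds

Both lower bounds use one family of games. Pair player $i$ with player $N+i$ for $i\le N$, and make all other players dummies. For $S\subseteq[2N]$, define $u_S\in\{-1,0,1\}^N$ by $(u_S)_i=\mathbb 1\{i\in S\}-\mathbb 1\{N+i\in S\}$. For $\theta\in\mathbb R^N$, let

$$v(S)=\tfrac12+\tfrac12\sin\big(\langle\theta,u_S\rangle+\eta_S\big),\tag{5}$$

where the $\eta_S$ are independent standard Gaussians, drawn once.

**Lemma 8.** *If $\|\theta\|\le1$, the Shapley vector of (5) is $\phi^\circ+e$, where $\mathbb E\|e\|^2\le1/N$ and*

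$$\phi_i^\circ=-\phi_{N+i}^\circ=\gamma_i\theta_i,\qquad \gamma_i\in[1/6,1/3],$$

*for $i\le N$. All other entries of $\phi^\circ$ vanish.*

**Theorem 9.** *Let $n\ge2s$ and $C/s\le\epsilon\le c$. Suppose an adaptive randomized algorithm estimates $\tau_s(\phi)$ within $\sqrt\epsilon$, with probability $2/3$, on every game with values in $[0,1]$. Then it makes at least $cs/(\epsilon\log s)$ evaluations in the worst case.*

With Theorem 5, the query complexity is therefore $\Theta(s/(\epsilon\log s))$ for all $n\ge2s$ and $s^{-1/32}\le\epsilon\le c$.

**Theorem 10.** *Let $s\ge C$ and $n\ge Cs$. Suppose an adaptive randomized algorithm estimates $\min\{s_\star,s\}$ within a factor $2$, with probability $2/3$, on every game with values in $[0,1]$ and $\|\phi\|\ge1/10$. Then it makes at least $cs^{2/3}$ evaluations in the worst case.*

The proofs are in Appendix E. As in Cai and Low [2011], each compares two priors on $\theta$. For Theorem 9, we switch between the priors one coordinate at a time. For Theorem 10, that argument would give only $\sqrt s$. We instead interpolate all coordinates at once and bound the derivative of the likelihood by a martingale argument.

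## 6 Conclusion

The distance of a Shapley vector from $s$-sparsity can be measured with $\Theta(s/\log s)$ evaluations at fixed small accuracy, and its effective number of players with $\widetilde\Theta(s^{2/3})$. Neither cost depends on $n$. The assumption behind sparse Shapley estimators can thus be checked, and their parameter chosen, for asymptotically less than the cost of running them.

**Limitations and Future Directions.** The results are theoretical. The term $m^{-1/64}$ is not optimized and is large at practical budgets, and we do not determine the complexity for $\epsilon<s^{-1/32}$. Our errors are relative to a known bound on $\sigma(v)$, which includes the additive part of the game, whereas regression estimators achieve errors relative to $L_\star$ alone. A factor $(\log s)^{2/3}$ separates Theorems 7 and 10.

## A Proofs of Proposition 1 and Lemma 2

### A.1 Merging is almost linear

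Fix $p\in\mathcal I$ and put $\omega=p(1-p)$, so that $B\omega\ge1$. Let $\widetilde a=(x-\bar x\mathbf 1)/\sqrt\omega$. The entries of $a$ and $\widetilde a$ are at most $\omega^{-1/2}\le\sqrt B$ in magnitude. Let $E$ be the event $|\bar x-p|\le\min\{p,1-p\}$. The Chernoff bound gives $\mathbb P(E^c)\le e^{-Bp_0/3}\le B^{-10}$.

**Step 1: orthogonal expansion.** Expand $f=[Y(p,\cdot)]_R$ in the orthonormal basis of $L^2(\mu_p)$ as $f=\sum_{A\subseteq[n]}f_A\prod_{i\in A}\chi_i$. Then $\sum_Af_A^2\le R^2$. Given $h$ and $x\in E$, line 3 of Algorithm 1 makes the $\chi_i$ independent with means $\widetilde a_{h(i)}/2$. Hence

$$\mathbb E[X\mid p,h]=2\pi\sum_Af_AV_A,\qquad V_A=\mathbb E_x\Big[\mathbb 1_E\,a\prod_{i\in A}\frac{\widetilde a_{h(i)}}2\Big].$$

The entries of $\widetilde a$ sum to zero, so $V_A$ has mean zero in $h(i)$ for each $i\in A$. The $V_A$ are therefore orthogonal as functions of $h$. With primes denoting an independent copy of $x$,

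$$\mathbb E_h\|V_A\|^2=\mathbb E\big[\mathbb 1_E\mathbb 1_{E'}D\rho^{|A|}\big],\qquad D=\langle a,a'\rangle,\quad\rho=\frac{\langle\widetilde a,\widetilde a'\rangle}{4B}.\tag{6}$$

On $E$ we have $\|\widetilde a\|^2=B\bar x(1-\bar x)/\omega\le4B$. Thus $|\rho|\le1$ on $E\cap E'$.

**Step 2: interactions.** The variable $D$ is a sum of $B$ independent centered terms of variance one. Since $(\mathbb Ea_b^3)^2\le1/\omega$ and $\mathbb Ea_b^4\le1/\omega$,

$$\mathbb ED^2=B,\qquad0\le\mathbb ED^3\le B/\omega,\qquad\mathbb ED^4\le3B^2+B/\omega^2\le2B^2/\omega.$$

Also $4B\rho=D-D_0$, where $D_0=\langle a,\mathbf 1\rangle\langle a',\mathbf 1\rangle/B$ satisfies $\mathbb ED_0^4\le(3+1/(B\omega))^2\le16$.

For $|A|\ge3$, Hölder's inequality bounds (6) by $\mathbb E|D||\rho|^3\le C/(B\omega)$. For $|A|=2$, dropping the indicators changes (6) by at most $2B^{-6}$, because $|D|\rho^2\le B^4$. By Cauchy–Schwarz,

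$$16B^2\,\mathbb E[D\rho^2]=\mathbb ED^3-2\mathbb E[D^2D_0]+\mathbb E[DD_0^2]\le CB/\omega.$$

So (6) is at most $C/(B\omega)$ whenever $|A|\ge2$.

**Step 3: the linear part.** Without $\mathbb 1_E$, the vector $V_\varnothing$ would be $0$ and $V_{\{i\}}$ would be $\frac12(e_{h(i)}-\mathbf 1/B)$. The differences from these values have norm at most $B^{-8}$. Subtracting these values preserves orthogonality, since $e_{h(i)}-\mathbf 1/B$ has mean zero. Consequently,

$$\mathbb E_h\big\|\mathbb E[X\mid p,h]-\pi H(f_{\{i\}})_{i\le n}\big\|^2\le\frac{CR^2}{B\omega}.$$

Integrating over $p\in\mathcal I$ turns the two vectors into $\psi$ and $H\bar\phi$. The first claim follows from Minkowski's inequality and $\mathbb E[\mathbb 1_{\mathcal I}\,\omega^{-1/2}]=\frac1\pi\int_{\mathcal I}dp/\omega\le\log B$.

**Step 4: the second moment.** Apply Step 1 to $f^2$, omitting the factor $a$. The empty set contributes at most $4\pi^2\mathbb E_{\mu_p}Y^2$ to $\mathbb E[y^2\mid p,h]$. The remaining sum has second moment over $h$ at most $CR^4\,\mathbb E|\rho|\le CR^4/\sqrt B$. Integrating over $p$ proves the second claim. ∎

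### A.2 Hashing preserves the profile

The coordinate $(Hu)_b=\sum_iu_i(\mathbb 1\{h(i)=b\}-1/B)$ is a sum of independent centered terms. With $\beta=(B-1)/B^2$, we have $\mathbb E\|Hu\|^2=B\beta\|u\|^2\le\|u\|^2$ and

$$\mathbb E\big(\|Hu\|^2-\|u\|^2\big)^2\le3\|u\|^4/B,\tag{7}$$

$$\mathbb E\|Hu\|_4^4=B\beta(1-6\beta)\|u\|_4^4+3B\beta^2\|u\|^4,\tag{8}$$

$$\mathbb E(Hu)_b^6\le C\big(\|u\|_6^6/B+\|u\|^6/B^3\big).\tag{9}$$

For (7), write $\|Hu\|^2=\sum_{i,j}u_iu_j(\mathbb 1\{h(i)=h(j)\}-1/B)$ and note that distinct unordered pairs give uncorrelated terms. Equation (8) follows from additivity of cumulants, and (9) is Rosenthal's inequality.

*Proof of Lemma 2.* Write $u=u'+u''$, where $u'$ keeps the $k=\lceil m^{4/3}\rceil$ entries of largest magnitude.

**Step 1: small entries.** We have $\|u''\|_4^4\le C/k$, and (8) gives $\mathbb E\|Hu''\|_4^4\le C/k$. Since $\|w\|_{(s)}\le s^{1/4}\|w\|_4$ for every $w$,

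$$\mathbb E\max_{s\le m\log m}\big(\|u''\|_{(s)}+\|Hu''\|_{(s)}\big)\le Cm^{-1/12}(\log m)^{1/4}.$$

**Step 2: large entries.** For $i\in\operatorname{supp}u'$, let $n_i$ count the other elements of this support in bucket $h(i)$, so that $\mathbb En_i\le k/B$. Let $u^c$ be the restriction of $u'$ to $\{i:n_i\ge1\}$, and let $H_0w=\sum_iw_ie_{h(i)}$. Then

$$Hu'=H_0(u'-u^c)+H_0u^c-\langle u',\mathbf 1\rangle\mathbf 1/B.$$

The first vector has the same nonzero entries as $u'-u^c$. The last has norm at most $\pi\sqrt{k/B}$. Both $\|u^c\|^2$ and, by Cauchy–Schwarz within buckets, $\|H_0u^c\|^2$ are at most $2\sum_i(u_i')^2n_i$. Hence

$$\mathbb E\max_s\big|\|Hu'\|_{(s)}-\|u'\|_{(s)}\big|\le C\sqrt{k/B}\le Cm^{-1/12}.$$

**Step 3: conclusion.** By these bounds, (7) and Markov's inequality, with probability $1-Cm^{-1/32}$ both $\big|\|Hu\|^2-\|u\|^2\big|$ and $\max_{s\le m\log m}\big|\|Hu\|_{(s)}-\|u\|_{(s)}\big|$ are at most $m^{-1/32}$. Then $|\tau_s(Hu)^2-\tau_s(u)^2|\le Cm^{-1/32}$. The lemma follows from $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. ∎

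## B Proof of Lemma 4

**Step 1: reduction to $M=M_u$.** The function $g$ is integrable and $g'$ has bounded variation, so $|\widehat g(t)|\le C/(1+t^2)$. Thus $\lambda|\widehat g(\lambda t)|\le C/(1+|t|)$ for $\lambda\le8$. It follows that $|\mathcal T_s(M)^2-\mathcal T_s(M_u)^2|$ is at most $C$ times the integral in the lemma. It remains to compare $\mathcal T_s(M_u)$ with $\tau=\tau_s(u)$.

Let $\xi$ have density $TJ(Tx)$. It is symmetric, with variance $\kappa^2=12/T^2$. Put

$$g_\lambda(x)=g(x/\lambda),\qquad F(x)=x^2\,\mathbb Eg_\lambda(x+\xi),\qquad G(x)=x^2g_\lambda(x)=\min\{x^2,\lambda^2\}.$$

Fourier inversion gives $\Phi_{M_u}(\lambda)=\sum_bF(u_b)$. The denominator in (4) is $1+\rho$, where $\rho=16\kappa^2/\lambda^2$.

**Step 2: pointwise comparison.** With $d=\big||x|-\lambda\big|$, we claim that

$$-\rho G(x)-e(x)\le F(x)-G(x)\le\rho G(x),\qquad e(x)=\mathbb 1\{|x|\le2\lambda\}\frac{2x^2}\lambda\min\Big\{\kappa,\frac{\kappa^2}{4d}\Big\}.\tag{10}$$

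Suppose first that $|x|\le2\lambda$, so that $x^2\le4G(x)$. Write $g_\lambda(x)=q(x)-\frac2\lambda(|x|-\lambda)_+$. The function $q$ is convex and $q'$ is $6/\lambda^2$-Lipschitz. Averaging over $\xi$ therefore increases $q$ by an amount in $[0,3\kappa^2/\lambda^2]$. By symmetry of $\xi$, it increases $(|x|-\lambda)_+$ by a nonnegative amount that is at most

$$\mathbb E(|\xi|-d)_+\le\min\{\kappa,\kappa^2/(4d)\}.$$

This gives (10).

Now suppose $|x|>2\lambda$, so that $G(x)=\lambda^2$. Within distance $|x|/2$ of $x$ we have $|g_\lambda''|\le24/x^2$. By Taylor's theorem and symmetry, the event $|\xi|\le|x|/2$ contributes at most $12\kappa^2/x^2$ to $|\mathbb Eg_\lambda(x+\xi)-g_\lambda(x)|$. Its complement contributes at most its probability, which is at most $4\kappa^2/x^2$. Thus $|F(x)-G(x)|\le16\kappa^2=\rho G(x)$.

**Step 3: a variational identity.** Call the $s$ entries of $u$ of largest magnitude the head, and the others the tail. Then

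$$\sum_bG(u_b)-s\lambda^2=\tau^2-D(\lambda),\qquad D(\lambda)=\sum_{\rm head}(\lambda^2-u_b^2)_++\sum_{\rm tail}(u_b^2-\lambda^2)_+\ge0.$$

By (10), $0\le G-F/(1+\rho)\le2\rho G+e$. Hence $\mathcal T_s(M_u)\le\tau$, and for every $\lambda\in(0,8]$,

$$\tau^2-\mathcal T_s(M_u)^2\le D(\lambda)+32\kappa^2\Big(\frac{\tau^2}{\lambda^2}+s\Big)+\sum_be(u_b).\tag{11}$$

**Step 4: choice of $\lambda$.** Put $r=\tau/\sqrt s$. If $r\le2\kappa$, then $\tau\le2\kappa\sqrt s$ and we are done. Otherwise, let $\lambda_*$ be the largest magnitude in the tail. In both cases below $\lambda\le8$, because $r,\lambda_*\le5$.

*Case $\lambda_*\le r$.* Take $\lambda^2=\lambda_*^2+r\kappa$, so that $r\kappa\le\lambda^2\le\frac32r^2$. Then $D(\lambda)\le sr\kappa$, and the middle term of (11) is at most $48sr\kappa$. A head entry has $e(u_b)\le8\lambda\kappa\le10r\kappa$. A tail entry has $d\ge\lambda-\lambda_*\ge r\kappa/(2\lambda)$, and so $e(u_b)\le u_b^2\kappa/r$.

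*Case $\lambda_*>r$.* Take $\lambda=\lambda_*(1-\kappa/r)\ge r/2$. Then $D(\lambda)\le\tau^2(1-\lambda^2/\lambda_*^2)\le2sr\kappa$, and the middle term is at most $80sr\kappa$. A tail entry has $e(u_b)\le4u_b^2\kappa/r$. A head entry has $d\ge\lambda\kappa/r$, and so $e(u_b)\le2r\kappa$.

In either case (11) is at most $Csr\kappa=C\tau\kappa\sqrt s$. Dividing by $\tau$ gives $\tau-\mathcal T_s(M_u)\le C\kappa\sqrt s$. ∎

## C Proofs of Theorem 5 and Corollary 6

We use Schur's inequality: if $P,Q$ are positive semidefinite, then so is their entrywise product $P\circ Q$, and

$$\|P\circ Q\|\le\|P\|\max_bQ_{bb}.\tag{12}$$

### C.1 The sparsity profile

Take $\sigma=1$. We may assume that $m$ exceeds any given universal constant, since the probability bound is otherwise vacuous. Aborting has probability at most $(e/4)^m$, so we analyze the algorithm without it. No query depends on an earlier answer, and the two extra evaluations are $v(\varnothing)$ and $v([n])$.

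**Step 1: truncation.** We have $\mathbb P(p\notin\mathcal I)\le2\sqrt{p_0}=2R^{-1/2}$ and $\mathbb P(|Y|>R)\le R^{-2}$. For a unit vector $w$, we have $\mathbb E[\langle\chi,w\rangle^2\mid p]=1$, and $\mathbb E[\langle\chi,w\rangle^4\mid p]\le3+R$ when $p\in\mathcal I$. Hölder's inequality gives

$$|\langle\phi-\bar\phi,w\rangle|\le\pi\,\mathbb P(p\notin\mathcal I)^{1/2}+\pi\,\mathbb P(|Y|>R)^{1/4}(3+R)^{1/4}\le CR^{-1/4}.$$

Thus $\|\phi-\bar\phi\|\le Cm^{-1/64}$. Bessel's inequality gives $\|\bar\phi\|\le\pi$.

**Step 2: merging.** Apply Proposition 1 with Markov's inequality, and Lemma 2 with $u=\bar\phi$. With probability $1-Cm^{-1/32}$ over $h$,

$$\|\psi\|\le4,\qquad\mathbb E[y^2\mid h]\le40,\qquad\max_{s\le m\log m}|\tau_s(\psi)-\tau_s(\phi)|\le Cm^{-1/64}.\tag{13}$$

Fix such an $h$; the draws are now i.i.d. Since $|y|\le2\pi R$ and $\mathbb Eaa^\top=I$, the matrix $\Sigma=\mathbb EXX^\top$ has $\|\Sigma\|\le Cm^{1/8}$. Also $\|X\|_\infty\le2\pi R^{3/2}$.

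**Step 3: the pilot batch.** By Hoeffding's inequality and a union bound, with probability $1-1/m$ batch $0$ estimates every $\psi_b$ within $m^{-1/3}$ and every $\Sigma_{bb}$ within $1$. Fix such a batch. Then

$$|\psi_b|\le2m^{-1/4}\quad\text{and}\quad\Sigma_{bb}\le43\qquad\text{for all }b\in\mathcal L.\tag{14}$$

A bucket outside $\mathcal L$ has $|\psi_b|\ge m^{-1/4}/2$ or $\Sigma_{bb}>41$. At most $64\sqrt m$ buckets are of the first kind. For the second kind, the variables $(a_b^2-1)\mathbb 1\{p\in\mathcal I\}$ are orthogonal, with second moments at most $R$. Their inner products with $y^2$ are $\Sigma_{bb}-\mathbb Ey^2$. Bessel's inequality gives

$$\sum_b(\Sigma_{bb}-\mathbb Ey^2)^2\le R\,\mathbb Ey^4\le Cm^{5/16}.$$

Each bucket of the second kind contributes at least $1$ to this sum. So at most $C\sqrt m$ buckets lie outside $\mathcal L$.

Let $u$ equal $\psi$ on $\mathcal L$ and $\widehat\psi^{(0)}$ elsewhere. Then $\|u-\psi\|\le Cm^{-1/12}$ and $\|u\|\le5$.

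**Step 4: variance.** Fix $|t|\le T$, and restrict all vectors and matrices to $\mathcal L$. Let $\Gamma=(\Sigma-\psi\psi^\top)/m$ be the covariance of a batch average, and let $Q_{bb'}=e^{t^2\Sigma_{bb'}/m}$. By Lemma 3 and independence of the batches, $\sum_b\widehat\psi_b^{(1)}\widehat\psi_b^{(2)}Z_b(t)$ has mean $\sum_b\psi_b^2e^{\mathrm it\psi_b}$ and variance

$$\sum_{b,b'}e^{\mathrm it(\psi_b-\psi_{b'})}\Big[\psi_b^2\psi_{b'}^2(Q_{bb'}-1)+2\psi_b\psi_{b'}\Gamma_{bb'}Q_{bb'}+\Gamma_{bb'}^2Q_{bb'}\Big].\tag{15}$$

The matrix $Q$ is positive semidefinite, and $Q_{bb}\le m^{1/8}$ by (14) and the choice of $T$. Expanding the exponential and using (12),

$$\|Q-\mathbf 1\mathbf 1^\top\|\le\|\Sigma\|\sum_{k\ge1}\frac{(t^2/m)^k43^{k-1}}{k!}\le Cm^{1/4}.$$

Since $\|\Gamma\|\le Cm^{-7/8}$ and $\Gamma_{bb}\le43/m$, inequality (12) also gives $\|\Gamma\circ Q\|\le Cm^{-3/4}$ and $\|\Gamma\circ\Gamma\circ Q\|\le Cm^{-7/4}$. Finally, $\sum_{b\in\mathcal L}\psi_b^4\le Cm^{-1/2}$ by (13) and (14). Therefore (15) is at most

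$$C\big(m^{-1/2}m^{1/4}+m^{-3/4}+Bm^{-7/4}\big)\le Cm^{-1/4}.$$

**Step 5: conclusion.** Step 4 gives $\mathbb E|\widehat M(t)-M_u(t)|\le Cm^{-1/8}$. The integral in Lemma 4 thus has mean at most $Cm^{-1/8}\log m$, and it is at most $m^{-1/32}$ with probability $1-Cm^{-1/32}$. On this event, for all $s\ge1$,

$$|\widehat\tau_s-\tau_s(u)|\le C\sqrt{s/(m\log m)}+Cm^{-1/64}.$$

For $s\le m\log m$, combine this with Step 3 and (13). For larger $s$, use $|\tau_s(u)-\tau_s(\phi)|\le5\le5\sqrt{s/(m\log m)}$.

Error $\sqrt\epsilon$ now follows from $m=O(s/(\epsilon\log s)+\epsilon^{-32})$. If $\epsilon\ge s^{-1/32}$, then $\epsilon^{-32}\le s^{31/32}/\epsilon$, which is absorbed by the first term. ∎

### C.2 Selection

Run Algorithm 2 with $m=m_0,2m_0,4m_0,\dots$, where $m_0=\lceil C_1\epsilon^{-32}\rceil$. In each run, consider only $1\le s\le c_1\epsilon m\log m$. Stop as soon as one of these has $\widehat\tau_s\le\frac32\sqrt\epsilon\,\sigma$, and return the least such $s$.

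The failure probabilities in Theorem 5 form a geometric series. For large $C_1$ and small $c_1$, with probability $9/10$ every estimate considered has error at most $\frac12\sqrt\epsilon\,\sigma$. Then $\tau_{\widehat s}(\phi)\le2\sqrt\epsilon\,\sigma$, so $\widehat s\ge s_{4\epsilon}$. The value $s_\epsilon$ passes the test whenever it is considered. Hence $\widehat s\le s_\epsilon$, and the procedure stops no later than the first $m$ with $c_1\epsilon m\log m\ge s_\epsilon$. Summing the batch sizes proves the corollary. ∎

## D Proof of Theorem 7

Put $\delta=(\log m)/\sqrt m$, $F=\|\phi\|_4^4$, $W=F^{3/4}+1/m$ and $\zeta=H\phi$. Note that $\delta^3\le CW$ and $\|\phi\|_6^6\le F^{3/2}\le W^2$. We apply Markov's inequality a bounded number of times, with constants large enough that the total failure probability is at most $1/10$.

**Step 1: merging.** Since $|Y|\le1$, clipping has no effect, and $\|\phi-\bar\phi\|\le\pi\mathbb P(p\notin\mathcal I)\le C\delta$. Proposition 1 and $\mathbb E\|Hw\|^2\le\|w\|^2$ then give $\|\psi-\zeta\|\le C\delta$. By (9), $\|\zeta\|_6^3\le CW$, and hence $\|\psi\|_6^3\le CW$. By Cauchy–Schwarz,

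$$\big|\|\psi\|_4^4-\|\zeta\|_4^4\big|\le4\|\psi-\zeta\|\big(\|\psi\|_6^3+\|\zeta\|_6^3\big)\le C\delta W.$$

From (7) we also get $\big|\|\psi\|^2-\|\phi\|^2\big|\le C\delta$.

**Step 2: hashing.** By (8), $\mathbb E\|\zeta\|_4^4$ is within $CW/m$ of $F+3\|\phi\|^4/m$. To bound the variance, let $\zeta^{(i)}=\zeta-\phi_ie_{h(i)}$, which does not depend on $h(i)$, and let $U_i=\zeta^{(i)}_{h(i)}$. Then

$$\|\zeta\|_4^4-\|\zeta^{(i)}\|_4^4-\phi_i^4=4\phi_iU_i^3+6\phi_i^2U_i^2+4\phi_i^3U_i.$$

The variable $U_i+\phi_i/m$ is distributed as a coordinate of $H(\phi-\phi_ie_i)$. Thus $\mathbb EU_i^2\le C/m$ and, by (9), $\mathbb EU_i^6\le CW^2/m$. The Efron–Stein inequality gives

$$\operatorname{Var}\|\zeta\|_4^4\le C\sum_i\big(\phi_i^2\,\mathbb EU_i^6+\phi_i^6\,\mathbb EU_i^2\big)\le CW^2/m.$$

With Step 1, $\|\psi\|_4^4$ is within $C\delta W$ of $F+3\|\phi\|^4/m$.

**Step 3: sampling.** Fix $h$. The covariance $\Gamma$ of a batch average has $\|\Gamma\|\le4\pi^2/m$. For $q\in\{2,4\}$, the statistic $\sum_b\prod_{j\le q}\widehat\psi_b^{(j)}$ has mean $\|\psi\|_q^q$. By (12), its variance is

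$$\sum_{k=1}^q\binom qk\sum_{b,b'}(\psi_b\psi_{b'})^{q-k}\Gamma_{bb'}^k\le C\sum_{k=1}^qm^{-k}\sum_{b=1}^m\psi_b^{2(q-k)}.$$

For $q=2$, this is at most $C/m$. For $q=4$, it is at most $CW^2/m$, because $\|\psi\|_4^4\le\|\psi\|\|\psi\|_6^3\le CW$ and $W\ge1/m$. The bound on $\widehat F_2$ follows. It implies that $3\widehat F_2^2/m$ is within $C\delta/m$ of $3\|\phi\|^4/m$, and the bound on $\widehat F_4$ follows from Step 2.

**Step 4: the ratio.** Young's inequality gives $C\delta F^{3/4}\le F/20+C'\delta^4$, and $\delta^4\le C\delta/m$. For $\|\phi\|\ge1/10$ and $m\ge C(s\log s)^{2/3}$, we obtain

$$|\widehat F_4-F|\le\tfrac1{10}\max\{F,\|\phi\|^4/s\},\qquad\big|\widehat F_2^2-\|\phi\|^4\big|\le\tfrac1{10}\|\phi\|^4.$$

So $\max\{\widehat F_4/\widehat F_2^2,1/s\}$ is within a factor $11/9$ of $\max\{1/s_\star,1/s\}$. ∎

## E Proofs of the lower bounds

### E.1 The hard games

*Proof of Lemma 8.* Dummies do not affect the other Shapley values, so take $n=2N$. Let $\phi^\circ$ be the Shapley vector of the mean game $\frac12+\frac12e^{-1/2}\sin\langle\theta,u_S\rangle$. The imaginary part of $(e^{\mathrm i\theta_i}-1)(1-p+pe^{-\mathrm i\theta_i})$ is $\sin\theta_i$. Owen's formula therefore gives

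$$\phi_i^\circ=-\phi_{N+i}^\circ=\frac{e^{-1/2}}2\sin\theta_i\int_0^1\prod_{j\le N,\ j\ne i}\big|1-p+pe^{\mathrm i\theta_j}\big|^2\,dp.$$

Each factor lies in $[1-\theta_j^2/4,1]$, so the product lies in $[3/4,1]$. Also $(\sin x)/x\in[0.84,1]$ for $0<|x|\le1$. This gives the bounds on $\gamma_i$.

The values $v(S)$ are independent, with variances at most $1/4$. In (1), the squares of their coefficients sum to $2n^{-2}\sum_k\binom{n-1}k^{-1}\le6/n^2$. Summing over players gives $\mathbb E\|e\|^2\le1/N$. ∎

An algorithm making $m$ evaluations of (5) can be simulated from $m$ adaptive measurements

$$y_t=\langle\theta,u_t\rangle+\eta_t,\qquad u_t\in\{-1,0,1\}^N,\tag{16}$$

with fresh standard Gaussian noise, by answering repeated coalitions from memory. For two priors on $\theta$, let $P_0$ and $P_1$ be the laws of $(y_1,\dots,y_m)$. We bound $\operatorname{TV}(P_0,P_1)$ for each value of the algorithm's random seed, so we may assume that it is deterministic.

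### E.2 Proof of Theorem 9

The condition $C/s\le\epsilon\le c$ allows us to assume that $s$ is large.

**Step 1: two priors.** For $j\in\{0,1\}$, let $\nu_j$ give mass $\pi J(x)$ to each $x\in\pi(\mathbb Z+j/2)$. By Poisson summation, its Fourier transform is $\sum_{l\in\mathbb Z}(-1)^{jl}\widehat J(t+2l)$, which equals $\widehat J(t)$ on $[-1,1]$. Thus both are symmetric probability laws with variance $12$. The law $\nu_0$ has mass $3/8$ at zero, while $\nu_1$ is supported on $|x|\ge\pi/2$.

Let $N=\lfloor2s/3\rfloor$ and $\alpha=40\sqrt{\epsilon/s}$. Under prior $j$, the variables $\theta_i/\alpha$ are i.i.d. with law $\nu_j$.

**Step 2: separation.** By Markov's inequality and the range of $\epsilon$, under either prior we have $\|\theta\|\le1$ and $\|e\|\le\sqrt\epsilon$ with probability at least $0.98$.

Under prior $0$, twice the support size of $\theta$ has mean at most $5s/6$, and it is at most $s$ with probability $0.99$. Then $\tau_s(\phi)\le\sqrt\epsilon$. Under prior $1$, the vector $\phi^\circ$ has $2N\ge5s/4$ entries of magnitude at least $\alpha/4$. Then $\tau_s(\phi)\ge\alpha\sqrt s/8-\sqrt\epsilon=4\sqrt\epsilon$. A successful algorithm therefore requires $\operatorname{TV}(P_0,P_1)\ge1/4$.

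**Step 3: one coordinate at a time.** Change the prior in $N$ stages, one coordinate per stage. In stage $i$, condition on all coordinates other than $i$. The measurements (16) can then be simulated from $m$ independent $\mathcal N(\theta_i,1)$ variables, whose average is sufficient for $\theta_i$. Hence

$$\operatorname{TV}(P_0,P_1)\le N\|f_0-f_1\|_{L^1},$$

where $f_j$ is the density of $\vartheta/L+\eta$, for independent $\vartheta\sim\nu_j$ and $\eta\sim\mathcal N(0,1)$, and $L=1/(\alpha\sqrt m)$.

Suppose $m\le s/(6400\,\epsilon\log s)$, so that $L^2\ge4\log s$. The characteristic functions of $f_0$ and $f_1$ agree on $[-L,L]$ and are bounded by $e^{-t^2/2}$. Plancherel's theorem gives $\|f_0-f_1\|_{L^2}\le Ce^{-L^2/2}\le Cs^{-2}$. Both densities have variance at most $13$. Using Cauchy–Schwarz on $[-s,s]$ and Chebyshev's inequality outside it,

$$\|f_0-f_1\|_{L^1}\le Cs^{-3/2}+26s^{-2}.$$

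Thus $\operatorname{TV}(P_0,P_1)\le Cs^{-1/2}$, contradicting Step 2. ∎

### E.3 Proof of Theorem 10

Let $A$ be a large universal integer, and let $s$ be large in terms of $A$. Put $N=s_0=As$, $s_1=s/A$ and $x_j=1/(2\sqrt{s_j})$.

**Step 1: two priors.** Let $\Pi_j$ be the measure with mass $s_j/2$ at each of $\pm x_j$. Under prior $j$, set $\theta=G+\vartheta$ with $G\sim\mathcal N(0,I/(4N))$. Independently, each $\vartheta_i$ is the sum of the points of a Poisson process with intensity $\Pi_j/N$. Then

$$\mathbb E\|\theta\|^2=\frac12,\qquad\operatorname{Var}\|\theta\|^2\le\mathbb E\|\theta\|_4^4=\frac3{4N}+\frac1{16s_j}\le\frac1{s_j}.$$

With probability at least $0.98$, we have $1/2\le\|\theta\|\le1$ and $\|e\|\le10/\sqrt N$. Lemma 8 then gives $1/10\le\|\phi\|\le1$.

Under prior $0$, $\|\theta\|_4^4\le100/(As)$ with probability $0.99$. Under prior $1$, count the coordinates that receive exactly one point, with the same sign as $G_i$. This count is binomial with mean $\frac12s_1e^{-s_1/N}$, so it is at least $s_1/4$ with probability $0.99$. In that case $\|\theta\|_4^4\ge A/(64s)$.

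Since $\|e\|_4\le\|e\|$, for large $A$ these events imply $s_\star\ge s$ under prior $0$ and $s_\star\le s/5$ under prior $1$. A successful algorithm again requires $\operatorname{TV}(P_0,P_1)\ge1/4$.

**Step 2: integrating out $G$.** A transcript $y\in\mathbb R^m$ determines the matrix $U$ with rows $u_t$. Given $\vartheta$, the density $\ell_\vartheta(y)$ is the $\mathcal N(U\vartheta,\,I+UU^\top/(4N))$ density evaluated at $y$. Let $\Lambda$ be the lower triangular Cholesky factor of this covariance, and set

$$z=\Lambda^{-1}(y-U\vartheta),\qquad W=\Lambda^{-1}U.$$

Row $t$ of $\Lambda$ and row $w_t$ of $W$ depend only on $y_1,\dots,y_{t-1}$. The density factors as $\prod_t(2\pi)^{-1/2}\Lambda_{tt}^{-1}e^{-z_t^2/2}$. Hence, under $\ell_\vartheta$, each $z_t$ is a standard Gaussian independent of the past.

The matrix $W^\top W=U^\top(I+UU^\top/(4N))^{-1}U$ is dominated by both $4NI$ and $U^\top U$. So, with $W_i$ denoting column $i$,

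$$\|W\|^2\le4N,\qquad\|W_i\|^2\le m.\tag{17}$$

Moreover,

$$Z_i(x):=\frac{\ell_{\vartheta+xe_i}(y)}{\ell_\vartheta(y)}=\exp\Big(x\langle W_i,z\rangle-\frac{x^2}2\|W_i\|^2\Big).$$

**Step 3: interpolation.** Let $\Pi=\Pi_1-\Pi_0$. Let $P_\lambda$ be the transcript density when the intensity is $(\Pi_0+\lambda\Pi)/N$, for $\lambda\in[0,1]$. For bounded $f$ and $K\sim\mathrm{Poisson}(\mu)$, we have $\frac d{d\mu}\mathbb Ef(K)=\mathbb E[f(K+1)-f(K)]$. Applying this to each Poisson count gives

$$\frac d{d\lambda}P_\lambda(y)=\mathbb E_\vartheta\big[\ell_\vartheta(y)\mathcal M\big],\qquad\mathcal M=\frac1N\sum_{i=1}^N\int(Z_i(x)-1)\,\Pi(dx).$$

Consequently,

$$2\operatorname{TV}(P_0,P_1)\le\sup_\vartheta\big(\mathbb E_{y\sim\ell_\vartheta}\mathcal M^2\big)^{1/2}.\tag{18}$$

**Step 4: a martingale bound.** Fix $\vartheta$. Realize the $z_t$ as the unit increments of a Brownian motion $\mathcal B$, and put $w(r)=w_{\lceil r\rceil}$. Let $Z_i(x,r)$ be the exponential martingale of $x\int_0^rw_i\,d\mathcal B$, so that $Z_i(x,m)=Z_i(x)$. Define the vector martingale $D(r)$ by $D_i(r)=\int xZ_i(x,r)\,\Pi(dx)$. Itô's formula gives

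$$N\mathcal M=\int_0^m\langle w(r),D(r)\rangle\,d\mathcal B_r.$$

The vector $w(r)$ is known at time $r$. Hence $\langle w(r),D(r)\rangle$ is the conditional expectation of $\langle w(r),D(m)\rangle$ at that time. The Itô isometry, Jensen's inequality and (17) yield

$$N^2\,\mathbb E\mathcal M^2\le\mathbb E\int_0^m\langle w(r),D(m)\rangle^2dr=\mathbb E\|WD(m)\|^2\le4N\sum_i\mathbb ED_i(m)^2.$$

**Step 5: matching moments.** For a fixed $i$, append one more time step with coefficient $(m-\|W_i\|^2)^{1/2}$. By Jensen's inequality, this can only increase $\mathbb ED_i^2$. The total quadratic variation is now exactly $m$, so the extended martingales satisfy $\mathbb E[Z_i(x)Z_i(x')]=e^{mxx'}$. Thus

$$\mathbb ED_i(m)^2\le\sum_{k\ge0}\frac{m^k}{k!}\Big(\int x^{k+1}\,\Pi(dx)\Big)^2.$$

The odd moments and the second moment of $\Pi$ vanish. For even $l\ge4$, its $l$-th moment is at most $s_1^{1-l/2}$ in magnitude. When $m\le s_1$, the sum is therefore at most $\sum_{k\ge3}m^ks_1^{1-k}/k!\le m^3/s_1^2$.

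By Step 4 and (18), $\operatorname{TV}(P_0,P_1)\le m^{3/2}/s_1$ whenever $m\le s_1$. Step 1 now forces $m\ge(s/(4A))^{2/3}$. ∎
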